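# Which Proximity Operators of Information Divergences Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity operator of a $\varphi$-divergence with respect to both arguments is governed by a scalar equation with two parameters. We determine all analytic functions $\varphi$ for which this equation can be solved by a finite formula. The formula may involve algebraic functions, *arbitrary* analytic functions of one variable, quadratures, and solutions of linear differential equations. It exists if and only if a plane curve attached to $\varphi$ is algebraic or is an orbit of a one-parameter projective group. In the second case, the Lambert function or the root of a trinomial suffices. Hence the Kullback-Leibler, Jeffreys and Jensen-Shannon divergences have no closed-form proximity operator, and the Rényi and $\mathrm I_\alpha$ divergences have one exactly when $\alpha$ is rational. These results follow from a theorem related to Hilbert's thirteenth problem. For every analytic equation depending linearly on $n$ parameters, it decides whether the root is a superposition of algebraic functions and analytic functions of $n-1$ variables. The theorem also classifies scalar proximity operators with a variable step size, and it excludes closed forms for the projection onto the exponential cone and for Kepler's equation.

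## 1 Introduction

Proximal algorithms evaluate a proximity operator at every iteration, and much effort has gone into finding explicit expressions for these operators [1]. Some expressions are algebraic, and others became available with the Lambert W function [2]. Many operators are still known only through an equation. One would like to know whether formulas for them remain to be found, possibly with the help of new special functions.

### 1.1 Proximity operators of divergences

El Gheche, Chierchia and Pesquet [3] reduced the joint proximity operator of a $\varphi$-divergence to a scalar equation. This equation is polynomial for the Hellinger and chi square divergences, and for the Rényi and $\mathrm I_\alpha$ divergences of rational order. For the Kullback-Leibler (KL) divergence, they solved it with the Lambert function on one line of inputs. They had no formula elsewhere and used Newton's method [3, Sec. 4.1].

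Related work on perspective functions [4, 5] and on the exponential cone [6] also ends with scalar equations. For the logistic loss, the expression in [7] uses a generalized Lambert function of two variables [8]. These works do not decide whether simpler formulas exist.

### 1.2 Impossibility results

Liouville proved that Kepler's equation has no elementary solution [9], and differential algebra yields similar results for other equations [10, 11]. Such theorems concern a fixed list of functions. Topological Galois theory [12] also admits single-valued functions as building blocks, but not arbitrary multivalued ones.

Hilbert's thirteenth problem [13] allows *all* functions of fewer variables. With continuous functions a representation always exists [14]. With analytic functions it does not: Ostrowski [15] showed that $\sum_k x^k/k^y$ is not a superposition of algebraic functions and analytic functions of one variable, because it satisfies no algebraic partial differential equation. His argument does not apply here, since our root satisfies the inviscid Burgers equation. Stepanova [16] constructed differentially algebraic functions that are not superpositions of one-variable functions and addition. To our knowledge, no criterion was available for the equations considered below.

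### 1.3 Contributions

We give a necessary and sufficient condition for an equation that is linear in its parameters to be solvable in closed form (Theorem 3.7). The curve formed by its coefficients must be algebraic or a W-curve in the sense of Klein and Lie [17]. This classifies the analytic $\varphi$-divergences with a closed-form proximity operator (Corollary 3.8). Among the six families in [3], the polynomial cases turn out to be the only solvable ones.

The proof deforms the equation and shows that a closed form forces the solutions to depend algebraically on their initial conditions. This idea comes from the irreducibility theory of Painlevé and Umemura [18]. The new step is a rigidity argument that turns this dependence into a projective symmetry.

### 1.4 Organization

Section 2 states the problem and defines closed forms. Section 3 proves the classification, and Section 4 applies it to the usual divergences. Section 5 treats epigraphical projections, Section 6 gives further applications, and Section 7 concludes.

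### 1.5 Notation

The bilinear pairing on $\mathbb C^n$ is $\langle\cdot\mid\cdot\rangle$. A domain is a nonempty connected open set, and domains may be shrunk finitely many times without mention. For a tuple $x$, the transcendence degree of $K(x)$ over $K$ is $\operatorname{trdeg}_K(x)$. A holomorphic map is *algebraic* if its components are algebraic over the rational functions of its variables. All fields have characteristic zero. We use three standard facts.

* **(F1)** If $K(x)\subset L$, the $K$-derivations from $K(x)$ into $L$ form an $L$-space of dimension $\operatorname{trdeg}_K(x)$, and each extends to $L$. A derivation that vanishes on a field vanishes on every element algebraic over it.
* **(F2)** Let an irreducible variety of dimension $k\ge1$ span an affine space. Its section by a general hyperplane spans that hyperplane, and is irreducible if $k\ge2$ [19, Prop. 18.10].
* **(F3)** Two extensions of a field with a derivation embed over it into a common extension. Such a field and the constants of any extension are linearly disjoint over its own constants [20, Ch. II].

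## 2 Problem formulation

**Problem 2.1.** Let $n\ge2$ and let $h=(h_0,\dots,h_n)$ be linearly independent holomorphic functions on a domain of $\mathbb C$. Let $\rho$ be a nonconstant holomorphic function of $a=(a_1,\dots,a_n)$ such that
$$h_0(\rho)+a_1h_1(\rho)+\dots+a_nh_n(\rho)=0. \tag{1}$$
Decide whether $\rho$ has a closed form.

### 2.1 Considered class of divergences

Let $\varphi$ be convex and real analytic on $]0,+\infty[$. Let $\Phi$ be the lower semicontinuous hull of its perspective, so that $\Phi(\upsilon,\xi)=\xi\varphi(\upsilon/\xi)$ on $]0,+\infty[^2$. The associated divergence is a separable sum of copies of $\Phi$. Since $\operatorname{prox}_{\gamma\Phi}=\gamma\operatorname{prox}_\Phi(\cdot/\gamma)$ for $\gamma>0$, it is enough to study $\operatorname{prox}_\Phi=(\operatorname{Id}+\partial\Phi)^{-1}$. Set
$$F(z)=(1+z^2)\varphi'(z)-z\varphi(z). \tag{2}$$
The next statement restates the reduction in [3, Sec. 3].

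**Proposition 2.2.** The inputs $(\overline\upsilon,\overline\xi)$ for which $(\upsilon,\xi)=\operatorname{prox}_\Phi(\overline\upsilon,\overline\xi)$ lies in $]0,+\infty[^2$ form a domain $\mathcal O$. On $\mathcal O$, the ratio $\rho=\upsilon/\xi$ is analytic, and
$$F(\rho)+\overline\xi\rho-\overline\upsilon=0,\qquad (\upsilon,\xi)=\big(\overline\upsilon-\varphi'(\rho),\ \overline\xi-\varphi(\rho)+\rho\varphi'(\rho)\big). \tag{3}$$

*Proof.* By convexity, $\operatorname{Id}+\nabla\Phi$ is injective on $]0,+\infty[^2$ and has an invertible Jacobian. Its range is $\mathcal O$ and its inverse is $\operatorname{prox}_\Phi$. This gives the second identity, and $\upsilon=\rho\xi$ gives the first. ∎

### 2.2 Closed forms

A *differential field* will be a field $K$ of meromorphic functions on a domain of $\mathbb C^n$ that contains $\mathbb C(a)$ and is stable under every $\partial_i=\partial/\partial a_i$. The differential field generated by $K$ and $y$ is $K\langle y\rangle$.

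**Definition 2.3.** A meromorphic function $y$ is *simple* over $K$ if it is algebraic over $K$, or if
$$D^my+k_{m-1}D^{m-1}y+\dots+k_0y=0 \tag{4}$$
for some $m\ge1$, some $k_j\in K$, and some $D=\langle\alpha\mid\nabla\rangle$ with $\alpha\in K^n\setminus\{0\}$. A function has a *closed form* if, on some domain, it belongs to the last field of a tower
$$\mathbb C(a)=K_0\subset\dots\subset K_\ell,\qquad K_i=K_{i-1}\langle y_i\rangle,\quad y_i\text{ simple over }K_{i-1}.$$
A real analytic map has a closed form if the components of a holomorphic extension have one on a common domain.

**Example 2.4.** The following functions are simple over $K$.

1. $H(u_1,\dots,u_{n-1})$, with $u_j\in K$ and $H$ *any* holomorphic function. Indeed, the linear system $Du_1=\dots=Du_{n-1}=0$ has a nonzero solution $\alpha\in K^n$, and then $Dy=0$.
2. Any solution of $\partial_iy=k$ with $k\in K\setminus\{0\}$, since $\partial_i^2y=(\partial_ik/k)\,\partial_iy$.
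3. The Bessel function $J_u(v)$ and the incomplete gamma function of $(u,v)$, with $u,v\in K$. Choose $D$ with $Du=0$ and use their linear differential equations in $v$.

For $n=2$, a closed form may therefore use any branch of any analytic function of one variable. It need only hold on some open set. Limits, and definite integrals over an additional variable, are not admitted: Newton's method and Cauchy's formula would then solve every analytic equation.

### 2.3 W-curves

Let $\Gamma$ be the projective curve $z\mapsto[h_0(z):\dots:h_n(z)]$. It is *algebraic* if the ratios $h_i/h_0$ generate a field of transcendence degree one. It is a *W-curve* if
$$\Lambda h=\mu h+\nu h' \tag{5}$$
for a constant nonscalar matrix $\Lambda$ and meromorphic functions $\mu,\nu$. Both properties persist under analytic continuation.

In (5), $\nu\not\equiv0$, since the values of $h$ do not lie in an eigenspace of $\Lambda$. Near a point where $\mu,\nu$ are holomorphic and $\nu\neq0$, the parameter $t=\int dz/\nu$ gives
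$$h=\chi(t)\,e^{t\Lambda}p, \tag{6}$$
with $\chi$ nonvanishing and $p$ constant. Thus a W-curve is locally an orbit of a one-parameter projective group.

**Proposition 2.5.** If $\Gamma$ is algebraic or a W-curve, then $\rho$ is, on some domain, a superposition of algebraic functions and holomorphic functions of at most $n-1$ variables. For $n=2$, a nonalgebraic W-curve is projectively equivalent over $\mathbb C$ to $y=e^x$, or to $y=x^\kappa$ with $\kappa\in\mathbb C\setminus\mathbb Q$. These curves meet the line $y=px+q$ at
$$x=-\frac qp-W\Big(-\frac{e^{-q/p}}p\Big)\qquad\text{and}\qquad x=\frac qp\,T_\kappa\big(q^{\kappa-1}p^{-\kappa}\big), \tag{7}$$
respectively, for suitable branches. Here $T_\kappa(s)$ is a root of the trinomial equation $sT^\kappa=1+T$.

*Proof.* See Appendix A. ∎

The following test settles all the negative examples in this paper.

**Proposition 2.6.** Suppose that $\Gamma$ is not algebraic. Suppose also that, at a point $z_0$ of some analytic continuation of $h$, the vectors $h,h'$ are independent and the Wronskian $\det(h,h',\dots,h^{(n)})$ vanishes. Then $\Gamma$ is not a W-curve.

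*Proof.* See Appendix B. ∎

## 3 Main result

We now prove the converse of Proposition 2.5. The first lemma is akin to the classical theorem on separately algebraic functions [21]. Its proof uses derivations in the manner of Ax [22].

**Lemma 3.1.** Let $S$ be a complex submanifold of $\mathbb C^N$. Let $x(s,q)$ be a holomorphic map into $S$, where $s$ and $q$ range over polydiscs centered at $0$. Suppose that

1. $x(s,0)$ does not depend on $s$;
2. $x(s,\cdot)$ is algebraic for every $s$.

Then $\operatorname{trdeg}_{\mathbb C}(x)\le\dim S$. If equality holds and $Z$ is a polynomial vector field tangent to $S$, there is a $\mathbb C$-derivation $\theta$ of $\mathbb C(x)$ such that $\theta x=Z(x)$.

*Proof.* Let $\mathcal S$ be the field of meromorphic germs at $s=0$. Expand $x$ in $\mathcal S[[q]]$, and let $\mathcal F$ be the fraction field of this ring.

Fix $j$ and a degree bound. The monomials in $(q,x_j(s,q))$ within this bound are linearly dependent over $\mathbb C$ exactly when the maximal minors of their matrix of Taylor coefficients vanish at $s$. By Condition 2 and Baire's theorem, these minors vanish identically for some bound. Hence $x$ is algebraic over $\mathcal S(q)$.

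Choose algebraically independent $\sigma_1,\dots,\sigma_r\in\mathcal S$ such that $x$ is algebraic over $\mathbb C(\sigma,q)$. Extend each $\partial/\partial\sigma_i$ to a derivation $\delta_i$ of $\mathcal S$, and let it act on $\mathcal S[[q]]$ coefficientwise. By (F1), the $\delta_i$ and the $\partial/\partial q_j$ span the $\mathbb C$-derivations from $\mathbb C(x)$ into $\mathcal F$.

Let $H$ be a holomorphic function vanishing on $S$ near $x(0,0)$. By Condition 1, $H(x)$ is obtained by substituting series without constant term into a power series with complex coefficients. Each coefficient of the result involves only finitely many sums and products. The chain rule therefore holds for the $\delta_i$, as it does for the $\partial/\partial q_j$. Since $H(x)=0$, every $\mathbb C$-derivation $\theta\colon\mathbb C(x)\to\mathcal F$ satisfies
$$\langle\nabla H(x)\mid\theta x\rangle=0.$$
As $H$ runs over local equations of $S$, these linear conditions define an $\mathcal F$-space of dimension $\dim S$. The inequality follows from (F1). In case of equality, every vector in this space is of the form $\theta x$, and $Z(x)$ is such a vector. ∎

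Until Theorem 3.7, we assume that $\Gamma$ is not algebraic. Set $f=-(h_1,\dots,h_n)/h_0$. Replacing $\rho$ by $f_1(\rho)$ does not affect the existence of a closed form, so we may assume that $f_1(z)=z$. Equation (1) and its gradient give
$$\langle a\mid f(\rho)\rangle=1,\qquad \nabla\rho=-\frac{f(\rho)}{\langle a\mid f'(\rho)\rangle},\qquad f(\rho)=\frac{\nabla\rho}{\langle a\mid\nabla\rho\rangle}. \tag{8}$$
The Zariski closure $\Sigma$ of the range of $f$ is irreducible, has dimension at least two, and lies in no affine hyperplane. We write $H_a=\{P\in\mathbb C^n:\langle a\mid P\rangle=1\}$, and $\pi\colon\mathbb C^N\to\mathbb C^n$ for the projection onto the first $n$ coordinates.

The next lemma says that, as long as $\rho$ remains transcendental, enlarging the field creates no new algebraic relation.

**Lemma 3.2.** Let $K$ be a differential field over which $\rho$ is transcendental. Let $g$ be a holomorphic curve in $\mathbb C^N$ with $\pi g=f$, let $\mathcal V$ be its Zariski closure, and set $d=\operatorname{trdeg}_K(g(\rho))$. Then $\dim\mathcal V=d+1$.

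Moreover, let $a^0$ lie outside a suitable proper analytic subset, and set $w^0=g(\rho(a^0))$. Then $\mathcal V$ is smooth at $w^0$, and a polynomial in $K[w]$ vanishes at $w=g(\rho)$ if and only if it vanishes near $(a^0,w^0)$ on
$$\mathcal Z=\{(a,w)\in\mathbb C^n\times\mathcal V:\pi w\in H_a\}.$$

*Proof.* Let $\mathfrak p\subset K[w]$ be the ideal of $g(\rho)$. Choose a tuple $q$ of $d$ coordinates of $w$, including $w_1$, that form a transcendence basis at $g(\rho)$. Apply the implicit function theorem to the minimal polynomials of the other coordinates. For generic $a^0$, this gives a holomorphic map $w=\omega(a,q)$ near $(a^0,q^0)$, which is algebraic over $K(q)$ and algebraic in $q$ for each fixed $a$. The manifold $\mathcal Z'=\{(a,\omega(a,q))\}$ has dimension $n+d$ and contains the graph of $g(\rho)$. Since $g$ is Zariski dense in $\mathcal V$, we can also take $w^0$ smooth.

Restriction to this graph is a homomorphism $K[\omega]\to K[g(\rho)]$, injective on $K[q]$. It is then injective, because $K[\omega]$ is an integral domain algebraic over $K[q]$. Thus $\mathfrak p$ is the ideal of polynomials vanishing on $\mathcal Z'$. In particular, $\mathcal Z'$ lies in the hypersurface $\mathcal H=\{(a,w):\pi w\in H_a\}$.

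By (8), the vector fields $w_j\partial_i-w_i\partial_j$, with $1\le i,j\le n$, are tangent to the graph of $g(\rho)$. They preserve $K[w]$, hence $\mathfrak p$, and so they are tangent to $\mathcal Z'$. They also span the tangent spaces to the fibers of the submersion $\mathcal H\to\mathbb C^N$. Consequently, near $(a^0,w^0)$,
$$\mathcal Z'=\{(a,w):w\in S,\ \pi w\in H_a\}$$
for a connected submanifold $S$ of dimension $d+1$ that contains an arc of $g$. The equations of $\mathcal V$ belong to $\mathfrak p$, so $S\subset\mathcal V$.

Let $x$ be the restriction of $\omega$ to those $a$ for which $\pi w^0\in H_a$. For these $a$ we have $\omega(a,q^0)=w^0$. Lemma 3.1 gives $\operatorname{trdeg}_{\mathbb C}(x)\le d+1$.

Take $w=\omega(a^0,q)$ with $w_1\ne w_1^0$. The points $\pi w$ and $\pi w^0$ of $H_{a^0}$ are distinct, hence linearly independent. For every $\widetilde w\in S$ near $w$, some $H_a$ with $a$ near $a^0$ therefore contains both $\pi\widetilde w$ and $\pi w^0$. So the range of $x$ contains an open subset of $S$. A polynomial vanishing on this range vanishes on $S$, then on $g$, then on $\mathcal V$. It follows that $\dim\mathcal V=d+1$, and $S$ is a neighborhood of $w^0$ in $\mathcal V$. ∎

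**Lemma 3.3.** Suppose that $\rho$ has a closed form. There exist a differential field $K$, a derivation $D=\langle\alpha\mid\nabla\rangle$ with $\alpha\in K^n\setminus\{0\}$, a vector $v$ of meromorphic functions, and a curve $g$ with $\pi g=f$, such that

1. $\rho$ is transcendental over $K$, and $D\rho\not\equiv0$;
2. $Dv=Av$ for a matrix $A$ over $K$, and $g(\rho)$ is algebraic over $K(v)$;
3. $g'=X(g)$ for a polynomial vector field $X$.

*Proof.* If $\rho$ were algebraic over $\mathbb C(a)$, then by (8), $f(\rho)$ would be an algebraic map of rank one, and $\Gamma$ would be algebraic. The tower thus has a step $K\subset K\langle y\rangle$ at which $\rho$ passes from transcendental to algebraic. At this step, $y$ satisfies (4).

If $E$ is a finite-dimensional $D$-stable $K$-space of functions, so is $E+\sum_iK\partial_iE$, because $[D,\partial_i]=-\langle\partial_i\alpha\mid\nabla\rangle$. Any finite set of derivatives of $y$ therefore lies in such a space. By (8), $f(\rho)$ is algebraic over $K\langle y\rangle$. Hence it is algebraic over $K(v)$, where $v$ is a basis of such a space.

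Suppose that $D\rho=0$, that is, $\langle\alpha\mid f(\rho)\rangle=0$. By Lemma 3.2 with $g=f$, the linear form $\langle\alpha(a)\mid\cdot\rangle$ vanishes on an open piece of $\Sigma\cap H_a$. By (F2), it vanishes on $H_a$ for general $a$. This gives $\alpha=0$, a contradiction.

The functions algebraic over $K(v)$ form a $D$-stable field. By induction, it contains every
$$f^{(k)}(\rho)=D\big(f^{(k-1)}(\rho)\big)/D\rho.$$
Lemma 3.2 then bounds $\operatorname{trdeg}_{\mathbb C}(f,\dots,f^{(k)})$ independently of $k$. For some $k$, the tuple $f^{(k)}$ is thus algebraic over $\mathbb C(f,\dots,f^{(k-1)})$, and $f^{(k+1)}$ is rational in $f,\dots,f^{(k)}$. Let $g$ consist of $f,\dots,f^{(k)}$ and the reciprocal of a common denominator of these rational expressions. Properties 2 and 3 follow. ∎

In the next three lemmas, $\rho$ has a closed form and the objects of Lemma 3.3 are fixed. Apply Lemma 3.2 to $g$, at a point $a^0$ where $\alpha$ and $A$ are holomorphic and $\alpha\ne0$. The field $X$ preserves the ideal of $\mathcal V$, and $X_1=1$ on $\mathcal V$. A neighborhood $S$ of $w^0$ in $\mathcal V$ thus has a chart $G(z,c)$, defined on a polydisc of $\mathbb C\times\mathbb C^d$, with
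$$\partial_zG=X(G),\qquad G_1(z,c)=z,\qquad G(z,0)=g(z).$$
We write $c(w)$ for the second coordinate of $w\in S$. The curves $\pi G(\cdot,c)$ are deformations of $f$. Near $(a^0,0)$, define $\rho(a,c)$ and $w(a,c)$ by
$$\langle a\mid\pi G(\rho(a,c),c)\rangle=1,\qquad \rho(a,0)=\rho(a),\qquad w(a,c)=G(\rho(a,c),c).$$
Then $(a,c)$ are local coordinates on $\mathcal Z$, and (8) holds for each deformed curve. The derivation $D$ acts on $a$ with $c$ fixed. Let $\mathcal M$ be the field of all meromorphic functions of $a$ on a small polydisc around $a^0$.

**Lemma 3.4.** There exists $I\in\mathcal M(w)^d$ such that $DI=0$ and $\det(\partial I/\partial c)\not\equiv0$.

*Proof.* By (8),
$$Dw=-\frac{\langle\alpha\mid\pi w\rangle}{\langle a\mid\pi X(w)\rangle}\,X(w).$$
So $K(w)$ and $\mathcal N=\mathcal M(w)$ are $D$-stable. By Lemma 3.2, setting $c=0$ is a $K$-isomorphism $K(w)\to K(g(\rho))$, and it commutes with $D$. Using this identification and (F3), embed $\mathcal N$ and $K(v,g(\rho))$ into a common field with derivation $D$.

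The system $DY=AY$ has an invertible matrix solution $Y$ over $\mathcal M$, obtained by integrating along the trajectories of $D$. In the common field, $b=Y^{-1}v$ satisfies $Db=0$. Moreover, $\mathcal N(b)$ is algebraic over $\mathcal M(b)$, since $w$ is algebraic over $K(v)$.

Let $C$ be the field of $D$-constants of $\mathcal N$. By (F3),
$$\operatorname{trdeg}_{\mathcal N}(b)=\operatorname{trdeg}_C(b)\ge\operatorname{trdeg}_{\mathcal M(C)}(b)=\operatorname{trdeg}_{\mathcal N}(b)+\operatorname{trdeg}_{\mathcal M(C)}(w).$$
Hence $w$ is algebraic over $\mathcal M(C)$.

If the gradients in $c$ of the elements of $C$ had rank less than $d$, a nonzero meromorphic combination of the $\partial/\partial c_j$ would annihilate $\mathcal M(C)$, and then $w$. This is impossible, because $w(a,\cdot)$ is an immersion. ∎

**Lemma 3.5.** Let $x(s,q)$ and $\widetilde x(s,q)$ be maps into $S$ satisfying Conditions 1 and 2 of Lemma 3.1. Suppose that $c(x)=c(\widetilde x)$ and that $x$ has generic rank $d+1$. Then $\widetilde x$ is algebraic over $\mathbb C(x)$.

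*Proof.* The pair $(x,\widetilde x)$ takes its values in
$$\{(w,\widetilde w)\in S\times S:c(w)=c(\widetilde w)\}.$$
This manifold has dimension $d+2$, and $(0,X)$ is tangent to it. We have $\operatorname{trdeg}_{\mathbb C}(x)=d+1$. If the conclusion fails, Lemma 3.1 gives $\operatorname{trdeg}_{\mathbb C}(x,\widetilde x)=d+2$ and a derivation $\theta$ with $\theta x=0$ and $\theta\widetilde x=X(\widetilde x)$.

Fix $j$. Since $\operatorname{trdeg}_{\mathbb C(x)}(\widetilde x)=1$, there is a nontrivial polynomial relation $Q(x;\widetilde x_1,\widetilde x_j)=0$ with coefficients in $\mathbb C[x]$. Applying the powers of $\theta$ shows that
$$z\mapsto Q\big(x;z,G_j(z,c(x))\big)$$
vanishes to infinite order at $z=\widetilde x_1$, hence identically.

A fixed finite family of monomials in $(z,G_j(z,c))$ is therefore linearly dependent for all $c$ in an open set. Its Wronskian in $z$ then vanishes on the whole polydisc, including at $c=0$. So every $g_j$ is an algebraic function of $z$, whereas $\Gamma$ is not algebraic. ∎

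**Lemma 3.6.** Near some point $(a^*,c^*)$, there exist a nonvanishing holomorphic vector field $V(a)$ and a holomorphic function $\eta$ on an open subset of $S$ such that
$$\langle V(a)\mid\nabla_a\rho(a,c)\rangle=\eta(w(a,c)). \tag{9}$$
The point can be chosen so that $\pi\colon S\to\Sigma$ is, at $w^*=w(a^*,c^*)$, a submersion onto the smooth part of $\Sigma$.

*Proof.* We have $\partial_c\rho\not\equiv0$. Otherwise, by (8), $\pi w$ would not depend on $c$ and $\pi$ would have rank one on an open subset of $\mathcal V$, although $\dim\Sigma\ge2$.

Choose $(a^*,c^*)$ generically. Then the submersion condition holds, and on a polydisc around this point:

* $D\rho$ and $\partial_c\rho$ do not vanish;
* $I$ is rational in $w$, with holomorphic coefficients and nonvanishing denominators;
* $\partial I/\partial c$ is invertible.

For fixed $a$, the map $w(a,\cdot)$ takes its values in a proper subvariety of $\mathcal V$. It generates a field of transcendence degree $d$, which contains the $d$ independent functions $I(a,\cdot)$. Hence
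$$w(a,\cdot)\text{ is algebraic over }\mathbb C(I(a,\cdot)). \tag{10}$$

Pick $c^1$ in the polydisc with $\rho(a^*,c^1)\neq\rho(a^*,c^*)$, and set $t=\rho(a,c^1)$. Since $Dt\ne0$, we can complete $t$ to local coordinates $(t,u)$ near $a^*$, with $Du=0$. Write $(t^*,u^*)$ for the coordinates of $a^*$. Now $I$ depends only on $(u,c)$, and
$$w(t,u,c^1)=G(t,c^1). \tag{11}$$
By (8), the gradients of $t$ and $\rho(\cdot,c^*)$ at $a^*$ are nonzero multiples of two distinct points of $H_{a^*}$. They are independent, so $\partial_u\rho\ne0$ at $(a^*,c^*)$. Thus, for $t$ near $t^*$, the map $(u,c)\mapsto w(t,u,c)$ is a submersion into $S$ at $(u^*,c^*)$.

*First application of Lemma 3.5.* Fix $t$ and $\tau$ near $t^*$, and set $x=w(t,u,c)$ and $\widetilde x=w(\tau,u,c)$. Near $(u^*,c^1)$, use the coordinates
$$s=u-u^*,\qquad q=I(u,c)-I(u,c^1).$$
Conditions 1 and 2 hold by (11) and (10), and $x$ has generic rank $d+1$. Hence $\widetilde x$ is algebraic over $\mathbb C(x)$.

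By analytic continuation, this remains true near $(u^*,c^*)$. There, $\widetilde x$ is constant on the fibers of the submersion $x$, by (F1). Therefore
$$w(\tau,u,c)=\psi_{t,\tau}(w(t,u,c)), \tag{12}$$
where $\psi_{t,\tau}(w)$ is holomorphic in $(t,\tau,w)$ near $(t^*,t^*,w^*)$. For fixed $(t,\tau)$, it is algebraic over $\mathbb C(w)$ and preserves $c$.

*Second application of Lemma 3.5.* Let $r(t,\tau)$ be the first coordinate of $\psi_{t,\tau}(w^*)$. Then $r(t,t)=w_1^*$ and $\partial_\tau r(t^*,t^*)=\partial_t\rho(a^*,c^*)\ne0$. So $(t,r)$ can replace $(t,\tau)$ as parameters.

Fix $r$ and set $s=t-t^*$. Let $x(q)$ be the inverse of a chart of $S$ formed by $d+1$ of the coordinates of $w-w^*$. It is algebraic. Set $\widetilde x=\psi_{t,\tau(t,r)}(x(q))$. Since $\widetilde x(s,0)=G(r,c^*)$, Lemma 3.5 applies. Thus $\widetilde x$ is algebraic over $\mathbb C(x(q))$, and so does not depend on $s$.

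We have shown that $\psi_{t,\tau}(w)=\Psi(r(t,\tau),w)$ for a holomorphic map $\Psi$. Differentiating the first coordinate of (12) at $\tau=t$ gives
$$\partial_t\rho=\partial_\tau r(t,t)\;\partial_r\Psi_1(w_1^*,w).$$
This is (9), with $V=(\partial_\tau r(t,t))^{-1}\partial_t$. ∎

We can now solve Problem 2.1.

**Theorem 3.7.** The following statements are equivalent.

1. $\rho$ has a closed form.
2. On some domain, $\rho$ is a superposition of algebraic functions and holomorphic functions of at most $n-1$ variables.
3. $\Gamma$ is algebraic or a W-curve.

*Proof.* Proposition 2.5 gives 3 ⇒ 2, and Example 2.4 gives 2 ⇒ 1. Suppose that $\rho$ has a closed form and that $\Gamma$ is not algebraic. Set $P=\pi w$ and $\zeta=\eta(w)\,\pi X(w)$. By (8) and (9),
$$\langle V(a)\mid P\rangle+\langle a\mid\zeta\rangle=0 \tag{13}$$
for all $(a,w)\in\mathcal Z$ near $(a^*,w^*)$. Fix $w$ and differentiate twice in a direction $e$ with $\langle e\mid P\rangle=0$. We obtain
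$$\langle V''(a)(e,e)\mid P\rangle=0. \tag{14}$$

Fix a general $a$. The point $P$ ranges over an open piece of $\Sigma\cap H_a$, which is irreducible and spans $H_a$ by (F2). The polynomial identity (14) thus holds on the whole irreducible variety
$$\{(P,e):P\in\Sigma\cap H_a,\ \langle e\mid P\rangle=0\}.$$
By (F2) again, $\Sigma\cap H_a\cap e^\perp$ linearly spans $e^\perp$ for general $e$. Hence $V''(a)(e,e)$ is parallel to $e$ for all $e$. As it is quadratic in $e$, it equals $2\langle\lambda(a)\mid e\rangle e$ for some $\lambda(a)\in\mathbb C^n$. By continuity, for all $a$ near $a^*$,
$$\partial_j\partial_kV_i=\delta_{ij}\lambda_k+\delta_{ik}\lambda_j.$$
For $i\ne j$, the symmetry of third derivatives gives $\partial_j\lambda_j=0$ and $2\partial_j\lambda_i=\partial_i\lambda_j$. Exchanging $i$ and $j$ shows that $\lambda$ is constant. Thus
$$V(a)=b+Ba+\langle\lambda\mid a\rangle a,\qquad (b,B,\lambda)\ne0.$$

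Since $\langle a\mid P\rangle=1$, equation (13) becomes $\langle a\mid\Xi(P)+\zeta\rangle=0$, where
$$\Xi(P)=\lambda+B^\top P+\langle b\mid P\rangle P.$$
For fixed $w$, the admissible $a$ span $\mathbb C^n$, so $\Xi(P)=-\zeta$. Therefore $\Xi(\pi G)\wedge\partial_z\pi G=0$ on an open set, and then on the whole polydisc. At $c=0$, this says that the nonscalar matrix
$$\begin{pmatrix}0&-b^\top\\ \lambda&B^\top\end{pmatrix}$$
maps $(1,f)$ into the span of $(1,f)$ and $(0,f')$. Hence $\Gamma$ is a W-curve. ∎

**Corollary 3.8.** The operator $\operatorname{prox}_\Phi$ has a closed form on some open subset of $\mathcal O$ if and only if one of the following holds:

1. the function $F$ in (2) is algebraic;
2. the graph of $F$ is projectively equivalent over $\mathbb C$ to $y=e^x$, or to $y=x^\kappa$ with $\kappa\notin\mathbb Q$.

In particular, there is no closed form if $F$ is transcendental and $F''$ vanishes at a point of some analytic continuation.

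*Proof.* By (3), $\operatorname{prox}_\Phi$ has a closed form exactly when $\rho$ does. If $F$ is affine, $\rho$ is rational. Otherwise, apply Theorem 3.7 and Propositions 2.5 and 2.6 to $h=(F,z,-1)$, whose Wronskian is $\pm F''$. ∎

**Remark 3.9.** Whenever a closed form exists, $\rho$ is algebraic or follows from (7) by rational changes of variables. No other special function is needed to solve (3). All solvable generators are obtained from the functions $F$ in Corollary 3.8 by inverting (2):
$$\varphi(z)=\sqrt{1+z^2}\,\Big(C+\int_1^z\frac{F(s)}{(1+s^2)^{3/2}}\,ds\Big). \tag{15}$$

**Remark 3.10.** We have $F''=(1+z^2)\varphi'''+3z\varphi''$. If $\Phi$ is symmetric, then $\varphi''(z)=z^{-3}\varphi''(1/z)$, which gives $F''(1)=0$. A symmetric divergence thus has a closed-form proximity operator exactly when $F$ is algebraic.

## 4 Examples

All statements in this section refer to open subsets of $\mathcal O$.

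### 4.1 Kullback-Leibler divergence

Let $\varphi(z)=z\ln z-z+1$.

**Proposition 4.1.** The proximity operator of the KL divergence has no closed form.

*Proof.* The function $F(z)=\ln z+z^2-z$ is transcendental, and $F''(1/\sqrt2)=0$. ∎

The Lambert formula found in [3] on the line $\overline\xi=1$ therefore has no counterpart on any open subset of $\mathcal O$, whatever analytic functions of one variable are added.

### 4.2 Jeffreys and Jensen-Shannon divergences

Let $\varphi(z)=(z-1)\ln z$ or $\varphi(z)=z\ln z-(1+z)\ln\frac{1+z}2$.

**Proposition 4.2.** Neither proximity operator has a closed form.

*Proof.* Both divergences are symmetric, and $F$ equals, respectively,
$$(1+z)\ln z+(1+z^2)(1-z^{-1})\qquad\text{and}\qquad \ln z+(z-1)\ln\tfrac{1+z}2.$$
Each has a logarithmic branch point at $0$. Remark 3.10 applies. ∎

### 4.3 Rényi and $\mathrm I_\alpha$ divergences

As in [3], let $\varphi(z)=z^\alpha$ with $\alpha>1$, or $\varphi(z)=1-\alpha+\alpha z-z^\alpha$ with $\alpha\in\,]0,1[$.

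**Proposition 4.3.** The proximity operator has a closed form if and only if $\alpha$ is rational.

*Proof.* Up to a sign and an affine term, $F(z)=\alpha z^{\alpha-1}+(\alpha-1)z^{\alpha+1}$. This is algebraic exactly when $\alpha\in\mathbb Q$. Otherwise, its second derivative
$$\alpha(\alpha-1)z^{\alpha-3}\big((\alpha+1)z^2+\alpha-2\big)$$
vanishes at a nonzero complex point. ∎

Up to scaling and affine terms, $\alpha=1/2$ and $\alpha=2$ give the Hellinger and chi square divergences.

### 4.4 A transcendental divergence with a closed form

The second case of Corollary 3.8 does occur. Define $\varphi$ by (15) with $C=0$ and $F(z)=e^z-e$, so that $\varphi(1)=\varphi'(1)=0$. The function $R=(1+z^2)^{3/2}\varphi''$ satisfies $R(1)=\sqrt2\,e$ and $R'=\sqrt{1+z^2}\,e^z$. Hence $R\ge\sqrt2$ on $]0,+\infty[$, and $\varphi$ is strictly convex. For $\overline\xi\ne0$, the proximity operator is given by (3) with
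$$\rho=\frac{\overline\upsilon+e}{\overline\xi}-W\Big(\frac1{\overline\xi}\exp\frac{\overline\upsilon+e}{\overline\xi}\Big),$$
for the appropriate real branch of $W$.

## 5 Connection with epigraphical projections

Up to a reflection of the second coordinate, $\operatorname{Id}-\operatorname{prox}_\Phi$ is the projection onto $\operatorname{epi}\varphi^*$ [3, Sec. 5]. Corollary 3.8 therefore classifies these projections too. In particular, the projection onto the epigraph of the exponential has no closed form on any open set outside this epigraph.

The theorem also applies to the exponential cone
$$\mathcal K=\operatorname{cl}\{(r,s,t):s>0,\ se^{r/s}\le t\}.$$
Since its projection is positively homogeneous, we consider inputs in the plane $t=1$.

**Proposition 5.1.** The map $(r,s)\mapsto\mathsf P_{\mathcal K}(r,s,1)$ has no closed form on any open set of inputs that lie outside $\mathcal K$ and whose projection has a positive second coordinate.

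*Proof.* Let $\rho$ be the ratio of the first two coordinates of the projection. The input lies in the span of $(\rho,1,e^\rho)$ and of the normal vector $(e^\rho,(1-\rho)e^\rho,-1)$. As in [6], this gives (1), with $a=(r,s)$ and
$$h(z)=\big(-(z^2-z+1),\ (z-1)e^z-e^{-z},\ e^z+ze^{-z}\big).$$
For $f=-(h_1,h_2)/h_0$, we have
$$zf_1+f_2=e^z,\qquad (z-1)f_2-f_1=e^{-z}. \tag{16}$$
Multiplying these identities shows that $z$, and then $e^z$, is algebraic over $\mathbb C(f)$. Hence $\Gamma$ is not algebraic.

If $f'(z)=0$, differentiating (16) gives $f=(e^z,-e^{-z})$, and substituting back gives $z^2-z+1=0$. So $h$ and $h'$ are independent wherever $h_0\neq0$.

The Wronskian of $h$ has the form $p_+e^{2z}+p_0+p_-e^{-2z}$ with polynomial coefficients. Both extreme terms are nonzero, being Wronskians of linearly independent functions. By Hadamard's factorization theorem, it has infinitely many zeros. One of them is not a zero of $h_0$, so Proposition 2.6 and Theorem 3.7 apply. ∎

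## 6 Further applications

**Proposition 6.1.** Let $\psi\colon\mathbb R\to\,]-\infty,+\infty]$ be convex, lower semicontinuous, and analytic on an open interval. On the inputs mapped into this interval, $(x,\gamma)\mapsto\operatorname{prox}_{\gamma\psi}(x)$ has a closed form if and only if $F=\psi'$ satisfies Condition 1 or 2 of Corollary 3.8. There is none if $\psi'$ is transcendental and $\psi'''$ has a zero.

*Proof.* The case of an affine $\psi'$ is immediate. Otherwise, take $h=(z,-1,\psi')$, whose Wronskian is $\pm\psi'''$. ∎

Powers, the exponential and $z\ln z$ are solvable. The logistic loss $\ln(1+e^z)$, the Fermi-Dirac entropy and $\cosh$ are not. The two-variable function used in [7] thus cannot be replaced by algebraic functions and analytic functions of one variable.

**Proposition 6.2.**

1. The solution $E(M,\varepsilon)$ of Kepler's equation $E-\varepsilon\sin E=M$ has no closed form.
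2. For irrational $\kappa$, no nonconstant local solution of
$$z^\kappa+a_3z^3+a_2z^2+a_1z+1=0$$
is a superposition of algebraic functions and analytic functions of two variables.

*Proof.* Neither curve is algebraic. In the first case, $h=(z,-1,-\sin z)$ has Wronskian $\pm\sin z$. In the second, we may take $h=(z^{-1}+z^{\kappa-1},1,z,z^2)$. Its Wronskian is a constant multiple of
$$z^{-4}\big((\kappa-1)(\kappa-2)(\kappa-3)z^\kappa-6\big),$$
which vanishes on some branch. Apply Proposition 2.6 and Theorem 3.7. ∎

Hilbert's equation is the case $\kappa=7$. Our theorem gives no obstruction there, since all algebraic functions are admitted.

## 7 Conclusion

An equation that depends linearly on its parameters has a closed-form root only when its coefficient curve is algebraic or has a continuous projective symmetry. This determines the analytic $\varphi$-divergences and scalar penalties whose proximity operators have a finite formula. The KL proximity operator is not among them: it cannot be reduced to algebraic functions and analytic functions of one variable. These results concern exact formulas, and place no restriction on the speed of numerical approximation.

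## Appendix A. Proof of Proposition 2.5

Set $f=-(h_1,\dots,h_n)/h_0$. If $\Gamma$ is algebraic, $f(\rho)$ is an isolated intersection point of an algebraic curve with $H_a$. It is thus algebraic in $a$, and $\rho$ is a one-variable function of $f_1(\rho)$.

Suppose now that (6) holds, and set $\widehat a=(1,a)$. Then $\rho$ is a one-variable function of a root $t(a)$ of $\langle\widehat a\mid e^{t\Lambda}p\rangle=0$. Let $a\mapsto a_s$ be the projective flow induced by $e^{s\Lambda^\top}$ on $\widehat a$. It satisfies $t(a_s)=t(a)-s$.

There is an elementary function $T$ with $T(a_s)=T(a)+s$. If $\Lambda$ has eigenvectors $e_1,e_2$ with eigenvalues $\lambda_1\ne\lambda_2$, take
$$T=\frac1{\lambda_1-\lambda_2}\ln\frac{\langle\widehat a\mid e_1\rangle}{\langle\widehat a\mid e_2\rangle}.$$
Otherwise, choose $e_1\neq0$ and $e_2$ with $\Lambda e_1=\lambda e_1$ and $\Lambda e_2=\lambda e_2+e_1$, and take $T=\langle\widehat a\mid e_2\rangle/\langle\widehat a\mid e_1\rangle$.

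Subtract a constant so that $T$ vanishes at a chosen point. Near this point,
$$t(a)=t(a_{-T(a)})-T(a).$$
The point $a_{-T(a)}$ is an elementary function of $a$ and lies in the hyperplane $\{T=0\}$. On this hyperplane, $t$ is a function of $n-1$ variables. This proves the first assertion.

For $n=2$, put $\Lambda$ in Jordan form. An orbit not contained in a line is projectively equivalent, after rescaling $t$, to one of
$$[1:e^t:e^{\kappa t}],\qquad[1:t:e^t],\qquad[1:t:t^2].$$
The last curve is algebraic, and the first is algebraic exactly when $\kappa\in\mathbb Q$. The formulas in (7) follow by substitution. ∎

## Appendix B. Proof of Proposition 2.6

Suppose that (5) holds. Since $h$ and $h'$ are independent at $z_0$, the functions $\mu$ and $\nu$ are holomorphic there.

If $\nu(z_0)\ne0$, then (6) holds near $z_0$. The Wronskian is then the product of a nonvanishing function and $\det(p,\Lambda p,\dots,\Lambda^np)$. As it vanishes at $z_0$, it vanishes identically. This contradicts the linear independence of the $h_i$.

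If $\nu(z_0)=0$, consider the operator $\mu+\nu\,d/dz$. It acts on the span of the $h_i$ with matrix $\Lambda^\top$. Choose a basis of this span with distinct orders of vanishing $j_0<\dots<j_n$ at $z_0$. In this basis the operator is triangular, with diagonal entries $\mu(z_0)+j_k\nu'(z_0)$.

When $\nu'(z_0)\ne0$, the matrix $\Lambda$ is diagonalizable, and its projective orbits are monomial in $e^{\nu'(z_0)t}$. When $\nu'(z_0)=0$, it is the sum of a scalar matrix and a nilpotent one, and its projective orbits are polynomial in $t$. In both cases, (6) shows that $\Gamma$ is algebraic, a contradiction. ∎
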